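# Drifting with the Laplace Kernel: Uniqueness from the Training Loss and a Domination Principle Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The training loss of a drifting model sees the drift field only on the support of the model, while the known general uniqueness theorem for the Laplace kernel needs the field on the whole space. We prove that zero loss forces a generator to reproduce the target if it puts no mass on sets of dimension at most $d-1$ and the mean-shift streamlines are curved. The curvature condition is unnecessary for $d=1$, and it is automatic for every Gaussian-smoothed target that is not radially symmetric. Under quantitative hypotheses, we bound the Wasserstein distance by a power of the loss. Last, we show that the dimension $d-1$ is sharp and that vanishing of the drift on an open set is not enough.

## I. Background and introduction

Drifting models were introduced by Deng et al. [1] to train one-step generators. Each generated sample is moved by a field that attracts it to the data and repels it from the other generated samples. Whether an equilibrium of this procedure must be the data distribution was asked in [1], and answered there for finite-dimensional families of densities with full support. Lee and Chun [2] proved uniqueness for arbitrary distributions, for a family of kernels containing the Laplace kernel, when the field vanishes everywhere. Certificates for finite bases of densities can be found in [3].

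For a probability measure $\mu$ on $R^d$ and the Laplace kernel $k(x)=e^{-|x|/\tau}$ used in [1], define

$$Z_\mu=k*\mu,\qquad m_\mu(x)=\frac1{Z_\mu(x)}\int (y-x)\,k(x-y)\,d\mu(y). \tag{1.1}$$

By scaling we take $\tau=1$. We always write $p$ for the target, $q$ for the model and $S$ for the support of $q$. The drift field and the population training loss are

$$V=m_p-m_q,\qquad L(p,q)=\int|V|^2\,dq. \tag{1.2}$$

Since $V$ is continuous, $L(p,q)=0$ means exactly that $V=0$ on $S$. Lai et al. [4] pointed out that this is all that training can guarantee, and asked whether it identifies the target. The theorem of [2] does not apply when $S\ne R^d$, so it cannot exclude a model that misses part of the data. Some condition on $q$ is needed, as the atomic example of [5] shows for the Gaussian kernel. For that kernel, vanishing of $V$ on one open set gives $p=q$ by [6]. We will see that the corresponding statement for the Laplace kernel is false in every dimension.

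In this paper, we obtain uniqueness for the Laplace kernel from the values of $V$ on $S$ alone. The set $S$ may have empty interior and even zero volume, and we do not assume that it covers the support of $p$. The closest arguments are the rigidity results for critical points of energy-kernel discrepancies in [7, 8], from which we take the device of lowering the order of a kernel by Laplacians on the support. Their equation is linear in $p-q$. The two normalizations in (1.2) make ours nonlinear, and the new step is to show that the ratio of the normalizations can vary only where the streamlines are straight. One case remains undecided, and we state it in Section V.

## II. Uniqueness from the drift on the support

Following [2], let $\eta(x)=(1+|x|)e^{-|x|}$ and $\psi_\mu=\eta*\mu$. Then $\psi_\mu$ is positive and $C^2$, and direct differentiation gives

$$\nabla\psi_\mu=Z_\mu m_\mu,\qquad (1-\Delta)\psi_\mu=(d+1)Z_\mu. \tag{2.1}$$

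Let $G_\lambda$ be the Bessel kernel with Fourier transform $(1+|\xi|^2)^{-\lambda/2}$ [9]. It is positive, has integral one, and decays like $e^{-|x|}$ times a power of $|x|$. The kernels $k$ and $\eta$ are positive multiples of $G_{d+1}$ and $G_{d+3}$. Put $\alpha=1$ for even $d$ and $\alpha=2$ for odd $d$, and write $G=G_\alpha$ and $2j=d+3-\alpha$. There are constants $b,c_0>0$ such that

$$(1-\Delta)^j\eta=bG\ \text{ on } R^d\setminus\{0\},\qquad \eta=H*G,\qquad H:=bG_{2j}\ge c_0e^{-|x|}. \tag{2.2}$$

The last inequality holds because $H$ is a multiple of $k$ or of $G_1*k$.

The domination principle is a classical result of potential theory [10]. In Proposition 1 we give the form needed here, with a proof.

**Proposition 1** (Domination principle). *Let $\mu,\nu$ be finite positive measures. If $G*\mu<\infty$ and $G*\mu\le G*\nu$ hold $\mu$-almost everywhere, then $G*\mu\le G*\nu$ holds Lebesgue almost everywhere.*

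**Proof**. By restricting $\mu$ to $\{G*\mu\le n\}$ and letting $n\to\infty$, we may assume that $h=G*\mu$ is $\mu$-integrable.

Let $P_s$ have Fourier transform $\exp(-s(1+|\xi|^2)^{\alpha/2})$. It is a positive mixture of centered Gaussians with mass $e^{-s}$. It tends weakly to $\delta_0$ as $s\to0$, and $G=\int_0^\infty P_s\,ds$. Since $P_s\le Ce^{-s}$ for $s\ge1$, we have $G*G=\int_0^\infty sP_s\,ds\le G+C$. Thus $h\in L^2(R^d)$.

The function $v=\min(h,G*\nu)$ is lower semicontinuous and satisfies $P_s*v\le v$. For $u=h-v\ge0$ it follows that

$$(1-e^{-s})\|u\|_2^2\le\langle u,u-P_s*u\rangle\le\langle u,h-P_s*h\rangle=\int_0^s\!\!\int P_r*u\,d\mu\,dr. \tag{2.3}$$

For $\mu$-almost every $x$ we have $v(x)=h(x)<\infty$. At such a point $0\le P_r*u(x)\le h(x)-P_r*v(x)$, which tends to zero as $r\to0$ by lower semicontinuity. By dominated convergence, $\int P_r*u\,d\mu\to0$. Dividing (2.3) by $s$ and letting $s\to0$ gives $u=0$. □

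We write $q_E$ for the restriction of $q$ to a Borel set $E$.

**Lemma 1**. *Let $t>0$, and assume $t\,G*q\le G*p<\infty$ at $q$-almost every point of $E$. Then $f=G*(p-tq_E)\ge0$ almost everywhere, and for every $x_0$,*

$$c_0\int e^{-|y|}f(y)\,dy\le e^{|x_0|}\big[\psi_p(x_0)-t\psi_q(x_0)+t\,q(E^c)\big]. \tag{2.4}$$

**Proof**. Proposition 1 with $\mu=tq_E$ gives $f\ge0$. By (2.2), $H*f=\psi_p-t\,\eta*q_E$. Evaluate this at $x_0$, and use $H(x_0-y)\ge c_0e^{-|x_0|-|y|}$ and $\eta\le1$. □

We call $q$ *thick* if it gives zero mass to every Borel set of Hausdorff dimension at most $d-1$. Every absolutely continuous measure is thick.

Let $d\ge2$. Near the origin, $\eta$ is a smooth function plus $|x|^3$ times a smooth function. Therefore

$$|\partial^\beta\eta(x)|\le Cw(x),\qquad w(x)=1+|x|^{1-d},\qquad |\beta|\le d+2. \tag{2.5}$$

At points where $w*(p+q)<\infty$, we define $\psi_\mu^\beta=(\partial^\beta\eta)*\mu$ for $\mu=p,q$ and $|\beta|\le d+2$. The *formal derivative* $\partial_i\psi_\mu^\beta$ is $\psi_\mu^{\beta+e_i}$, and it extends to products and quotients by the usual rules. Formal derivatives commute.

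**Lemma 2** (Differentiation on the support). *Let $d\ge2$ and let $q$ be thick. Then the functions $\psi_p^\beta,\psi_q^\beta$ are defined $q$-almost everywhere. Let $f$ be a polynomial in $1/Z_q$, $1/\psi_q$ and these functions with $|\beta|\le d+1$. If $f=0$ $q$-almost everywhere, then its formal gradient vanishes $q$-almost everywhere.*

**Proof**. Put $\sigma=p+q$. Suppose that $\{w*\sigma=\infty\}$ has dimension greater than $d-1$. By Frostman's lemma [11], it carries a nonzero finite measure $\nu$ with $\nu(B(x,r))\le r^s$ for some $s>d-1$. Then $w*\nu$ is bounded, so $\int w*\sigma\,d\nu<\infty$, a contradiction. This proves the first claim. Notice that a point with $w*\sigma<\infty$ is not an atom of $\sigma$.

By Egorov's theorem, there are sets $E\subset\{w*\sigma<\infty,\ f=0\}$, with $q(E)$ arbitrarily close to one, such that

$$\omega(r)=\sup_{x\in E}\int_{|x-y|<r}w(x-y)\,d\sigma(y)\to0\quad\text{as }r\to0.$$

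Let $K=\partial^\beta\eta$ with $|\beta|\le d+1$. Two nonzero points $z,z'$ can be joined by a circular arc and a radial segment, of total length at most $3|z-z'|$, staying at distance at least $\min(|z|,|z'|)$ from the origin. Hence (2.5) gives

$$|K(z')-K(z)|\le C|z'-z|\,(w(z)+w(z')).$$

For $x,x'\in E$ with $|x'-x|<r/2$, we use this bound for $|x-y|<r$ and Taylor's formula elsewhere. We obtain

$$|\psi_\mu^\beta(x')-\psi_\mu^\beta(x)-\nabla\psi^\beta_\mu(x)\cdot(x'-x)|\le C\omega(2r)|x'-x|+C_r|x'-x|^2.$$

Thus each $\psi_\mu^\beta$, and hence $f$, is differentiable relative to $E$ with its formal gradient. Since $f=0$ on $E$, we have $\nabla f(x)\cdot(x'-x)=o(|x'-x|)$ as $x'\to x$ in $E$.

If $x\in E$ and $\nabla f(x)\neq0$, there are an integer $n$ and a unit vector $e$, from a fixed countable dense set, such that

$$|e\cdot(x'-x)|\le\tfrac12|x'-x|\quad\text{for all }x'\in E\text{ with }|x'-x|<1/n.$$

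Cut the set of points sharing a pair $(e,n)$ into countably many pieces of diameter less than $1/n$. Each piece has a bi-Lipschitz projection into $e^\perp$, so its closure has dimension at most $d-1$ and is $q$-null. □

For vectors $a,a'$ write $a\wedge a'=aa'^T-a'a^T$, and define

$$\Gamma_\mu=\nabla\psi_\mu\wedge(\nabla^2\psi_\mu\,\nabla\psi_\mu). \tag{2.6}$$

By (2.1), $\Gamma_\mu(x)\ne0$ exactly when $m_\mu(x)\ne0$ and the streamline of $m_\mu$ through $x$ has nonzero curvature at $x$. We consider models that satisfy one of the following conditions:

C1. $q(|x|>\rho)=o(e^{-\rho})$ as $\rho\to\infty$, for example $q$ is sub-Gaussian;

C2. $q$ is the law of $g(\xi)$, where $g:R^n\to R^d$ is locally Lipschitz and the law of $\xi$ has convex support.

**Theorem 1**. *Let $d\ge2$ and let $p$ be any probability measure. Let $q$ be thick and satisfy C1 or C2. Assume that*

$$q\{x:\Gamma_p(x)=0\ \text{and}\ \Gamma_q(x)=0\}=0. \tag{2.7}$$

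*If $L(p,q)=0$, then $p=q$.*

**Proof**. Put

$$a=\nabla\psi_q,\qquad c=Z_p/Z_q,\qquad R=\psi_p/\psi_q,\qquad F=\psi_p-c\psi_q.$$

Equalities below hold $q$-almost everywhere, and each differentiation is an application of Lemma 2. The hypothesis is

$$X:=\nabla\psi_p-ca=Z_pV=0. \tag{2.8}$$

Differentiating, we get

$$\nabla^2\psi_p-c\nabla^2\psi_q-a\,\nabla c^T=0. \tag{2.9}$$

By (2.1), $\Delta\psi_p-c\Delta\psi_q=F$. The antisymmetric part and the trace of (2.9) therefore give $a\wedge\nabla c=0$ and $F=a\cdot\nabla c$. It follows that

$$|a|^2\nabla c-Fa=0. \tag{2.10}$$

This expression involves derivatives of order at most $3\le d+1$, so we may differentiate it. The antisymmetric part of the derivative is

$$\nabla c\wedge\nabla|a|^2-a\wedge\nabla F=0.$$

The second term vanishes because $\nabla F=X-\psi_q\nabla c$. Multiplying the first term by $|a|^2$ and using (2.10), we find $F\,a\wedge\nabla|a|^2=0$, that is, $F\,\Gamma_q=0$. Equations (2.8) and (2.9) also give $\Gamma_p=c^3\Gamma_q$. Hence

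$$F\,\Gamma_q=F\,\Gamma_p=0. \tag{2.11}$$

By (2.7), $F=0$. Then

$$\nabla R=X/\psi_q-Fa/\psi_q^2=0. \tag{2.12}$$

Repeated differentiation gives $\partial^\beta R=0$ for $1\le|\beta|\le d+2$. Applying the Leibniz rule to $\psi_p=R\psi_q$, we obtain $\psi_p^\beta=R\psi_q^\beta$ for $|\beta|\le d+2$. Since $2j\le d+2$, (2.2) yields

$$G*p=R\cdot(G*q)<\infty\qquad q\text{-almost everywhere}. \tag{2.13}$$

Assume C2. The function $R$ is $C^1$, so (2.12) holds on all of $S$. Then $R\circ g$ is constant on each segment in the support of $\xi$. The image of this support is dense in $S$, so $R$ equals a constant $t$ on $S$. Lemma 1, with $E=S$ and any $x_0\in S$, gives $G*(p-tq)=0$.

Assume C1. For large $\rho$, let $E=S\cap\{|x|\le\rho\}$, and let $R$ attain its minimum $t_\rho$ over $E$ at $x_0$. Lemma 1 applies, and the right side of (2.4) is at most $t_\rho e^\rho q(|x|>\rho)$. The numbers $t_\rho$ decrease to a limit $t$, so this bound tends to zero. The nonnegative functions $G*(p-t_\rho q_E)$ converge in $L^1$ to $G*(p-tq)$, which is therefore zero.

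In both cases the Fourier transform gives $p=tq$, and comparing masses gives $t=1$. □

**Remark 1**. Condition (2.7) can be verified on either side. If $\Gamma_q\ne0$ $q$-almost everywhere, which is a property of the model alone, the theorem applies to every target. In Section III we verify it from the target alone.

On the line all streamlines are straight, but no curvature condition is needed.

**Theorem 2**. *Let $d=1$ and let $p$ be any probability measure. Assume that $q$ has no atoms and that $S$ is compact or an interval. If $L(p,q)=0$, then $p=q$.*

**Proof**. We keep the notation $c,R,F$, and write $m=m_q$. First we show that $c$ attains its minimum on $S$. This is clear for compact $S$, so let $S$ be an unbounded interval.

The function $W=\psi_p'\psi_q-\psi_q'\psi_p$ tends to zero at infinity. On $S$ it satisfies $W=-mZ_qF$ and $W'=2Z_qF$. On a maximal open subinterval $J$ of $S$ where $W\ne0$, the sign of $m$ is constant and $W^2$ is strictly monotone. Therefore $J$ must end at a finite endpoint of $S$. By symmetry, take $S=[s_0,\infty)$ and $J=(s_0,s_1)$. Since $m(s_0)>0$, $\psi_q$ increases on $J$, and so $s_1<\infty$.

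Thus $W=0$ on $S$ outside a bounded set. There $F=0$, and $c=R$ is constant on each unbounded piece. Hence the minimum $t$ of $c$ on $S$ is attained at a point $x_0$.

Here $G=k/2$, so Proposition 1 and continuity give $f=Z_p-tZ_q\ge0$ on the whole line, with $f(x_0)=0$. Since $q$ has no atoms,

$$f'(x_0+)-f'(x_0-)=-2p(\{x_0\})\le0.$$

At a minimum this forces $f'(x_0)=0$. The function $u=\psi_p-t\psi_q$ satisfies $u'=mf$ on $S$, and $x_0$ is not isolated in $S$. It follows that $u''(x_0)=0$, and (2.1) gives $u(x_0)=u''(x_0)+2f(x_0)=0$. But $\eta=k*k$, so $u=k*f$. Hence $f\equiv0$ and $p=q$. □

## III. Curved targets and a bound by the training loss

In this section $d\ge2$. We call $p$ *analytic* if $\psi_p$ is real analytic on $R^d$. This holds when the Fourier transform of $p$ decays exponentially. In particular, it holds for finite mixtures of nondegenerate Gaussians and for any distribution convolved with a nondegenerate Gaussian. We call $p$ *radial* if it is invariant under all rotations about some point.

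**Proposition 2** (Curved targets).

*1. If $p$ is analytic and not radial, then $\{\Gamma_p=0\}$ has dimension at most $d-1$.*

*2. Let $p_0$ be arbitrary and let $p_1$ be analytic and not radial. For all but countably many $t\in[0,1]$, the target $p_t=(1-t)p_0+tp_1$ has $\Gamma_{p_t}\ne0$ Lebesgue almost everywhere.*

**Proof**. The zero set of a nonzero analytic function has dimension at most $d-1$. For part 1, we therefore assume $\Gamma_p\equiv0$ and show that $p$ is radial.

The function $\psi=\psi_p$ is positive and tends to zero at infinity. By Sard's theorem it has a nonempty compact regular level set. Let $N$ be a connected component of this set, and let $n=\nabla\psi/|\nabla\psi|$.

The equation $\Gamma_p=0$ says that $(n\cdot\nabla)n=0$. Thus, for $x\in N$, the vector $\nabla\psi(x+sn(x))$ is parallel to $n(x)$ for small $s$, and by analyticity for all real $s$. The derivatives of $x\mapsto\psi(x+sn(x))$ along $N$ then vanish. So there is an analytic function $\varphi$, with $\varphi'(0)\ne0$, such that

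$$\psi(x+sn(x))=\varphi(s),\qquad\nabla\psi(x+sn(x))=\varphi'(s)\,n(x). \tag{3.1}$$

Differentiate the second identity along a principal direction $e$ of $N$, with $dn(e)=\lambda e$. We obtain

$$(1+s\lambda)\,\nabla^2\psi(x+sn(x))\,e=\varphi'(s)\,\lambda e.$$

Hence either $\lambda=0$ or $\varphi'(-1/\lambda)=0$. The principal curvatures lie in a countable set, so the continuous mean curvature of $N$ is constant. By Alexandrov's theorem [12], a compact connected embedded hypersurface of constant mean curvature is a sphere. Then (3.1) shows that $\psi$ is radial. So is $p$, because the Fourier transform of $\eta$ is radial and positive.

For part 2, notice that $\Gamma_{p_t}(x)$ is a polynomial of degree at most three in $t$. For almost every $x$ it is nonzero at $t=1$. Thus almost every $x$ belongs to at most three of the sets $\{\Gamma_{p_t}=0\}$, and only countably many of them can have positive measure. □

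**Corollary 1** (Uniqueness for non-radial targets). *Let $p$ be analytic and not radial. If $q$ is thick, satisfies C1 or C2, and has $L(p,q)=0$, then $q=p$. In particular, this holds if $q$ is the law of $g(\xi)$, where $\xi$ is standard Gaussian and $g$ is a real analytic generator whose Jacobian has rank $d$ at one point.*

**Proof**. Proposition 2 and thickness give (2.7). In the particular case, $g$ is a submersion outside a null set, so $q$ is absolutely continuous. □

Networks built from affine maps, tanh, GELU, SiLU and softmax are real analytic. For absolutely continuous models, the conclusion also holds for the targets in part 2 of Proposition 2. These come arbitrarily close, in total variation, to any given distribution.

**Small training loss.** In practice the loss is not exactly zero. The same argument gives a polynomial bound on the Wasserstein distance $W_1$, without a lower bound on either density.

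**Theorem 3**. *Let $p$ and $q$ be supported in $B=\{|x|\le\rho\}$ and have densities at most $M$. Assume that for some $\kappa>0$,*

$$\int(|\Gamma_p|+|\Gamma_q|)^{-\kappa}\,dq\le M. \tag{3.2}$$

*Then $W_1(p,q)\le C\,L(p,q)^\theta$, where $\theta>0$ depends only on $d,\kappa$, and $C$ depends only on $d,\kappa,\rho,M$.*

**Proof**. The constants $C,\theta$ may change from line to line. We work on a fixed cube containing $B$. By (2.5), the derivatives of $\eta$ up to order $d+2$ are locally integrable. Those of order $d+3$ are $O(|x|^{-d})$ at the origin, so translation by $z$ changes a derivative of order $d+2$ by $O(|z|^{1/2})$ in local $L^1$ norm. Since the densities are bounded, $\psi_p$ and $\psi_q$ are bounded in $C^{d+2,1/2}$ on the cube. The functions $Z_q,\psi_p,\psi_q$ and $G*q$ are bounded below there by a positive constant.

Let $\varepsilon=L(p,q)$. By Theorem 1 and $W_1\le2\rho$, we may assume that $\varepsilon$ is positive and small. Write $f\approx0$ if $q\{|f|>C\varepsilon^\theta\}\le C\varepsilon^\theta$. This relation is preserved by sums and by bounded factors. We claim that

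$$f\approx0,\quad\|f\|_{C^{1,1/2}}\le C\quad\Longrightarrow\quad\nabla f\approx0. \tag{3.3}$$

For $0<s\le1$, cut each line of the cube in direction $e_i$ into $O(s^{-2})$ intervals on which $\partial_if$ varies by at most $s/2$. If an interval contains a point with $|\partial_if|\ge s$, it meets $\{|f|\le\delta\}$ in length at most $4\delta/s$. Therefore

$$q\{|f|\le\delta,\ |\partial_if|\ge s\}\le C\delta s^{-3}.$$

Taking $s=\delta^{1/4}$ proves (3.3).

Markov's inequality gives $X\approx0$. Each expression from (2.9) to (2.11) is a combination, with bounded coefficients, of the preceding ones and their first derivatives. Using (3.3) in place of Lemma 2, we get $F\Gamma_p\approx0$ and $F\Gamma_q\approx0$. By (3.2), $q\{|\Gamma_p|+|\Gamma_q|\le s\}\le Ms^\kappa$, so $F\approx0$. The formula for $\nabla R$ in (2.12), together with (3.3), gives $\partial^\beta R\approx0$ for $1\le|\beta|\le d+2$. As in (2.13), there are $\delta=C\varepsilon^\theta$ and $E\subset B$ such that

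$$q(E^c)\le\delta,\qquad\Big|\frac{G*p}{G*q}-R\Big|\le\delta\ \text{ on }E.$$

Let $t=\inf_ER-\delta>0$, and choose $x_0\in E$ with $R(x_0)\le t+2\delta$. By Lemma 1, $f=G*(p-tq_E)$ is nonnegative and $\int e^{-|y|}f\le C\delta$. Also $\int e^{|y|/2}f\le\int e^{|y|/2}\,G*p\le C$. Hölder's inequality gives

$$1-t\,q(E)=\|f\|_1\le C\delta^{1/3}. \tag{3.4}$$

It follows that $q-tq_E$ has total variation at most $C\delta^{1/3}$, and that $\|G_2*(p-tq_E)\|_1\le C\delta^{1/3}$.

Let $\phi$ be 1-Lipschitz. Since both measures live on $B$, we may assume $|\phi|\le\rho$. Its mollification $\phi_r$ at scale $r\le1$ satisfies $|\phi-\phi_r|\le r$ and $|(1-\Delta)\phi_r|\le C/r$. Therefore

$$\Big|\int\phi\,d(p-q)\Big|\le2r+C\delta^{1/3}/r.$$

Taking $r=\delta^{1/6}$ completes the proof. □

**Remark 2**. Condition (3.2) can be enforced by an arbitrarily small change of the target. Let $\mu$ have two atoms $y_1,y_2\neq x$, and put $v_i=y_i-x$ and $b_i=\mu(\{y_i\})e^{-|v_i|}$. A direct calculation gives

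$$\Gamma_\mu(x)=b_1b_2\Big(1-\frac{v_1\cdot v_2}{|v_1||v_2|}\Big)\big(b_2|v_2|-b_1|v_1|\big)\,v_1\wedge v_2. \tag{3.5}$$

By mollification and compactness, there are bounded densities $\mu_1,\dots,\mu_\ell$ on $B$ such that $\max_i|\Gamma_{\mu_i}|$ is bounded below on $B$.

Given a bounded density $p_0$ on $B$, let $p$ be a mixture of $p_0,\mu_1,\dots,\mu_\ell$. For each $x\in B$, $\Gamma_p(x)$ is a cubic polynomial in the weights, and its maximum norm on the simplex is bounded below. By the Remez inequality [13], the set of weights with $|\Gamma_p(x)|\le s$ has volume at most $Cs^{1/3}$. Fubini's theorem gives $\int_B|\Gamma_p|^{-1/4}dx<\infty$ for almost every choice of weights. For such a target, Theorem 3 applies to every model with a bounded density on $B$.

## IV. Examples and counterexamples

For a Schwartz function $\phi$, let $\chi_\phi$ be the Schwartz function with $\eta*\chi_\phi=\phi$. It is a constant multiple of $(1-\Delta)^{(d+3)/2}\phi$.

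**The dimension $d-1$ is sharp.** Every target has a collapsed model of zero loss, namely the point mass at a maximizer of $\psi_p$. We now give a model of dimension exactly $d-1$.

Let $d\ge2$ and let $q$ be uniform on the unit sphere. There $m_q(x)=-\lambda x$ with $0<\lambda<1$. Let $p_\sigma$ have density proportional to $(1+|y|^2/\sigma^2)^{-(d+1)/2}$. Its Fourier transform is $e^{-\sigma|\xi|}$, so it is analytic. On the sphere, $m_{p_\sigma}(x)=-\lambda(\sigma)x$, where $\lambda(\sigma)$ is continuous, tends to $1$ as $\sigma\to0$, and tends to $0$ as $\sigma\to\infty$. Choose $\sigma$ with $\lambda(\sigma)=\lambda$, and set

$$\phi(x)=x_1(|x|^2-1)^3e^{-|x|^2},\qquad p=p_\sigma+\varepsilon\chi_\phi. \tag{4.1}$$

For small $\varepsilon>0$, $p$ is an analytic probability density. It is not radial: its polynomial tail would force the center to be the origin, and $\chi_\phi$ is odd. The function $\phi$ vanishes on the sphere together with its first two derivatives, so $L(p,q)=0$ by (2.1). The model $q$ has compact support and charges no set of dimension less than $d-1$. Thus the threshold in Corollary 1 cannot be lowered.

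**An open set is not enough.** Let $d\ge1$ and let $p$ have a density bounded below by a multiple of $(1+|x|)^{-\ell}$ for some $\ell$. Take any ball $B_0$, and a nonzero $\phi\in C_c^\infty(B_0)$ with $\int\phi=0$. For small $\varepsilon$, $q=p+\varepsilon\chi_\phi$ is a probability density different from $p$, and $\psi_q=\psi_p$ outside $B_0$. Hence $V=0$ outside an arbitrarily small ball. The theorem of [6] for the Gaussian kernel therefore fails for the Laplace kernel.

If the open set avoids both supports, the answer depends on the parity of $d$. The positive part of the next statement rests on the antilocality of $(1-\Delta)^{1/2}$ [14]. We prove it by continuation across a set with no jump, the argument used for the truncated Hilbert transform in [15, Theorem 1].

**Proposition 3**. *Let $U$ be an open set disjoint from the supports of $p$ and $q$. Assume that $V=0$ on $U$ and that $\Gamma_p\not\equiv0$ on $U$. If $d$ is even, then $p=q$. For each odd $d\ge3$, this conclusion can fail.*

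**Proof**. Let $d$ be even, and shrink $U$ to a ball on which $\Gamma_p\ne0$. The potentials are smooth on $U$, so (2.8)–(2.12) hold there classically, and $R$ is a constant $t$. For $\mu=p-tq$, both $\mu$ and $G*\mu$ vanish on $U$. By mollifying and shrinking $U$ again, it suffices to treat smooth $\mu$ with integrable derivatives.

The function $\Phi(x,s)=P_s*G*\mu(x)$ solves $(\Delta_x+\partial_s^2-1)\Phi=0$ for $s>0$. At $s=0$ it has $\Phi=G*\mu$ and $\partial_s\Phi=-\mu$. Its extension by zero to $U\times(-\infty,0]$ has no jump in value or normal derivative. The extension is thus a weak solution on a connected open set, hence real analytic, hence zero. This gives $\mu=0$ and $p=q$.

For odd $d$, $\chi_\phi$ is supported in the support of $\phi$. Let $p$ be uniform on two small balls, chosen by (3.5) so that $\Gamma_p\not\equiv0$ on a ball $U$ outside them. Take a nonzero smooth $\phi$ of zero integral supported inside one of the two balls. Then $q=p+\varepsilon\chi_\phi$ is a counterexample for small $\varepsilon$. □

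## V. Discussion and Conclusion

We have replaced the hypothesis $V\equiv0$ of [2] by the condition that training enforces, $V=0$ on the support of the model. For a Lipschitz generator and a non-radial Gaussian-smoothed target, every spurious minimizer with zero loss must put mass on a set of dimension at most $d-1$, and this dimension can occur. In particular, a generator with a density cannot reach zero loss by dropping modes. On the line, uniqueness holds for every target and every generator without atoms.

For $d\ge2$, we have not proved that condition (2.7) can be removed, and we know of no example showing that it is necessary. For a radial target, such as an isotropic Gaussian, Theorem 1 shows only that a thick spurious generator must have $\Gamma_q=0$ on a set of positive mass. The exponent obtained in Theorem 3 decreases exponentially with $d$, and we have not optimized it. All results concern the population field (1.2) at one bandwidth. Minibatch fields and sums over several bandwidths require further study.
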